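# A short proof of the error bound for an SVM preconditioner, with a correction for zero observations

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper treats the preconditioner of Gertz and Griffin for training linear support vector machines by an interior-point method. Their main result states that the preconditioner is within $O(\mu^{1/2})$ of the reduced Newton matrix, where $\mu$ is the complementarity measure. The result is proved here, with an explicit constant, by comparing the minima of two functions of one variable. The proof covers every training set whose observations are all nonzero or all zero. For every other training set, the published statement is shown to be false. Changing one scalar in the preconditioner makes it true for all data.

**Keywords** Support vector machines · Interior-point methods · Preconditioning · Weighted least squares

## 1 Introduction

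A linear support vector machine (SVM) is trained by solving a convex quadratic program with one margin constraint for each observation. Ferris and Munson [3] showed that interior-point methods can handle very large programs of this kind, because each Newton system reduces to one whose order is essentially the number of features. The reduced matrix contains one weighted outer product for each observation and is expensive to assemble.

Several authors save work by leaving out terms of small weight. Jung et al. [6] build the reduced SVM matrix from a subset of the observations. Bergamaschi et al. [1] drop terms to precondition regularized normal equations, and Gondzio et al. [5] extend that approach. The normal matrix in [1] is affine in the weights, so a Rayleigh quotient controls the error directly. In the SVM problem, eliminating the bias adds a rank-one term that is nonlinear in the weights.

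Gertz and Griffin [4] handle this term in their analysis of a preconditioner $P_{\mathcal A}$ for the reduced matrix $M$. Their main result [4, Proposition 5] is the bound $\|M-P_{\mathcal A}\|_2\le\xi\mu^{1/2}$, from which they deduce that the condition number of $P_{\mathcal A}^{-1}M$ tends to one as $\mu\to0$. Their proof, the only earlier one that we know of, expands the difference of two rank-one terms and estimates the numerators and denominators separately.

We avoid the expansion. In any fixed direction, the quadratic forms of $M$ and $P_{\mathcal A}$ are the minima of two functions on the same interval. These functions differ only in the omitted terms, so their minima are close. This proves the bound when the observations are all nonzero or all zero. The restriction is necessary: we show that the statement in [4] fails for every training set that contains both kinds of observation. It holds for all data if the preconditioner always retains the zero observations.

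Section 2 introduces the matrix $M$, and Sect. 3.1 defines the preconditioner. The whole proof is in Sect. 3.2. The counterexamples are in Sect. 3.3, and Sect. 4 compares the two proofs.

## 2 Support vector machines and interior-point methods

Let $x_1,\dots,x_n\in\mathbb R^m$ be observations with labels $d_i\in\{-1,1\}$. Let $Y$ be the matrix with rows $y_i^T=d_ix_i^T$, and write $e$ for the vector of ones. Given a penalty parameter $\tau>0$, the training problem is

$$
\begin{array}{ll}
\text{minimize} & \tfrac12\|w\|_2^2+\tau e^Tz\\
\text{subject to} & Yw-\beta d+z\ge e,\quad z\ge0 .
\end{array}
$$

A primal-dual method keeps $z$, a slack vector $s$, and two multiplier vectors $v$ and $u$ strictly positive. It measures progress by

$$
\mu=(v^Ts+u^Tz)/(2n).
$$

The central path consists of the points with $v,s,u,z>0$ that satisfy

$$
\begin{gathered}
w=Y^Tv,\qquad d^Tv=0,\qquad v+u=\tau e,\qquad Yw-\beta d+z-s=e,\\
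v_is_i=u_iz_i=\mu\quad(i=1,\dots,n).
\end{gathered}\tag{1}
$$

Only the example in Sect. 3.3 uses (1). Our bounds require neither feasibility nor centrality.

Define the positive weights

$$
a_i=(s_i/v_i+z_i/u_i)^{-1},
$$

which are written $1/\omega_i$ in [4]. When every unknown but $\Delta w$ is eliminated from the Newton equations, the remaining coefficient matrix is

$$
M=I+\sum_{i=1}^n a_ix_ix_i^T-\frac1\sigma\,y_dy_d^T,
\qquad y_d=\sum_{i=1}^n a_ix_i,\qquad \sigma=\sum_{i=1}^n a_i. \tag{2}
$$

Because $y_iy_i^T=x_ix_i^T$ and $d_iy_i=x_i$, this is the matrix in [4, (11)]. We take (2) as its definition.

## 3 Preconditioning the reduced system

Conjugate gradients may be applied to a system with matrix $M$ without assembling that matrix. Following [4], we assess a preconditioner $P$ by $\kappa_2(P^{-1}M)$, where $\kappa_2(B)=\|B\|_2\|B^{-1}\|_2$. For symmetric $B$, we write $B\succeq I$ if $B-I$ is positive semidefinite.

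### 3.1 The SVM preconditioner

The preconditioner of [4, (13)] keeps the terms indexed by a set $\mathcal A\subseteq\{1,\dots,n\}$ and replaces each other outer product by its diagonal part:

$$
P_{\mathcal A}=I+\sum_{i\in\mathcal A}a_ix_ix_i^T-\frac1{\tilde\sigma}\,\tilde y_d\tilde y_d^T+\sum_{i\notin\mathcal A}a_i\operatorname{diag}(x_ix_i^T). \tag{3}
$$

Here $\tilde y_d=\sum_{i\in\mathcal A}a_ix_i$ and $\tilde\sigma=\sum_{i\in\mathcal A}a_i$. If $\mathcal A$ is empty, one sets $\tilde\sigma=1$, and the rank-one term vanishes. The selection rule of [4, (15)], with parameter $\gamma$, is

$$
i\in\mathcal A\quad\Longleftrightarrow\quad a_i\|x_i\|_2^2\ge\gamma\min(1,\mu^{1/2}). \tag{4}
$$

### 3.2 Analysis by weighted least squares

Let $c_1=\max_i\|x_i\|_2$. If some observation is nonzero, let $c_2$ be the smallest nonzero value of $\|x_i\|_2$.

We use the classical fact that the weighted mean minimizes a weighted sum of squared deviations. Over any nonempty index set, the quadratic $\sum a_i(p_i-t)^2$ is least at $t=\sum a_ip_i/\sum a_i$, and so

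$$
\min_t\sum a_i(p_i-t)^2=\sum a_ip_i^2-\frac{\left(\sum a_ip_i\right)^2}{\sum a_i}. \tag{5}
$$

This is the simplest instance of the description of a Schur complement by partial minimization (see Boyd and Vandenberghe [2, Appendix A.5.5]). It bounds the error by the total omitted weight.

**Proposition 1** *For any observations, any positive weights, and any index set $\mathcal A$, we have $M\succeq I$, $P_{\mathcal A}\succeq I$, and*

$$
\|M-P_{\mathcal A}\|_2\le4c_1^2\sum_{i\notin\mathcal A}a_i. \tag{6}
$$

*Proof* Fix a unit vector $h$, and let $J=[-c_1,c_1]$. Put

$$
p_i=h^Tx_i\in J,\qquad q_i=h^T\operatorname{diag}(x_ix_i^T)\,h\in[0,c_1^2],
$$

and define

$$
f(t)=\sum_{i=1}^n a_i(p_i-t)^2,\qquad
g(t)=\sum_{i\in\mathcal A}a_i(p_i-t)^2+\sum_{i\notin\mathcal A}a_iq_i .
$$

Every weighted mean of the $p_i$ lies in $J$. Hence (2), (3), and (5) give

$$
h^TMh=1+\min_J f,\qquad h^TP_{\mathcal A}h=1+\min_J g. \tag{7}
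$$

(If $\mathcal A$ is empty, $g$ is constant and the second identity is immediate.) Since $f$ and $g$ are nonnegative, $M\succeq I$ and $P_{\mathcal A}\succeq I$.

For $t\in J$, both $(p_i-t)^2$ and $q_i$ lie in $[0,4c_1^2]$. Thus $f$ and $g$ differ by at most $4c_1^2\sum_{i\notin\mathcal A}a_i$ throughout $J$, and so do their minima. By (7), the same number bounds $|h^T(M-P_{\mathcal A})h|$. The matrix $M-P_{\mathcal A}$ is symmetric, so maximizing over $h$ gives (6). □

The main result follows by inserting the selection rule. The step from the error bound to the condition number is that of Gertz and Griffin [4, Proposition 4], and we include its proof.

**Proposition 2** *Fix $\hat\gamma>0$, and let $\gamma\le\hat\gamma$. Suppose that either*

(a) *the observations are all nonzero or all zero, and $\mathcal A$ is chosen by* (4); *or*

(b) *the observations are arbitrary, and $\mathcal A$ consists of the indices chosen by* (4) *together with every $i$ for which $x_i=0$.*

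*Then, for all positive $v$, $s$, $u$, and $z$,*

$$
\|M-P_{\mathcal A}\|_2\le\xi\mu^{1/2}
\qquad\text{and}\qquad
\kappa_2(P_{\mathcal A}^{-1}M)\le\bigl(1+\xi\mu^{1/2}\bigr)^2,
$$

*where $\xi=4n\hat\gamma(c_1/c_2)^2$. If all observations are zero, $\xi$ may be any positive number.*

*Proof* If $c_1=0$, then (6) gives $M=P_{\mathcal A}$. Otherwise every $i\notin\mathcal A$ has $\|x_i\|_2\ge c_2$ and fails the test (4), so $a_i<\hat\gamma\mu^{1/2}/c_2^2$. Substitution in (6) gives the first bound.

Since $M\succeq I$ and $P_{\mathcal A}\succeq I$, both matrices have inverses of norm at most one. Therefore the mutually inverse matrices

$$
P_{\mathcal A}^{-1}M=I+P_{\mathcal A}^{-1}(M-P_{\mathcal A}),\qquad
M^{-1}P_{\mathcal A}=I-M^{-1}(M-P_{\mathcal A})
$$

each have norm at most $1+\xi\mu^{1/2}$. This gives the second bound. □

### 3.3 Zero observations

Proposition 5 of [4] asserts the existence of $\xi$ under rule (4) with no condition on the data. Case (a) above contains every training set for which that assertion is true.

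**Proposition 3** *Suppose that the training set contains both a zero and a nonzero observation. Fix $\gamma>0$, and choose $\mathcal A$ by* (4). *Then there is a family of positive vectors $v,s,u,z$ along which $\mu\to0$ and $\|M-P_{\mathcal A}\|_2\to\infty$.*

*Proof* Choose numbers $\lambda_i>0$ such that $b=\sum_i\lambda_ix_i\ne0$. For instance, take them all equal to one and, if the sum vanishes, double the coefficient of one nonzero observation. For $\mu>0$, set

$$
v_i=u_i=(2\lambda_i)^{1/2},\qquad s_i=z_i=\mu/v_i .
$$

The complementarity measure is then $\mu$, and $a_i=\lambda_i/\mu$. For small $\mu$, rule (4) selects exactly the nonzero observations. Hence $\tilde y_d=y_d=b/\mu$, and

$$
M-P_{\mathcal A}=\frac1\mu\left(\frac1{\sum_{i:\,x_i\ne0}\lambda_i}-\frac1{\sum_{i=1}^n\lambda_i}\right)bb^T .
$$

The factor in parentheses is positive and independent of $\mu$. □

The conclusion about the condition number can fail as well, even on the central path. Take

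$$
x_1=(0,0)^T,\qquad x_2=(1,1)^T,\qquad d=(-1,1)^T,\qquad \tau=2 .
$$

For each $\mu>0$, equations (1) hold with $w=x_2$, $\beta=1$, $v=u=e$, and $s=z=\mu e$. Both weights equal $1/(2\mu)$. For fixed $\gamma>0$ and small $\mu$, rule (4) gives $\mathcal A=\{2\}$, so

$$
P_{\mathcal A}=I,\qquad M=I+\frac{x_2x_2^T}{4\mu},\qquad \kappa_2(P_{\mathcal A}^{-1}M)=1+\frac1{2\mu}.
$$

The step of [4] that fails on such data is the estimate of $\sigma-\tilde\sigma$ just before its equation (19). That estimate needs $\|x_i\|_2\ge c_2$ for each omitted index. With $\gamma>0$, however, rule (4) omits a zero observation no matter how large its weight is.

The correction in case (b) is inexpensive. Moving the zero observations into $\mathcal A$ leaves $\tilde y_d$ and both matrix sums in (3) unchanged. Only the scalar $\tilde\sigma$ changes, to include their weights.

## 4 Discussion

We have proved the Gertz–Griffin bound for all positive iterates on every training set for which it holds, namely those that do not mix zero and nonzero observations. After a change to $\tilde\sigma$, the same proof applies to all training sets.

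The proof in [4] bounds the diagonal replacement through the Frobenius norm and splits the rank-one difference into three terms. It then estimates $\tilde\sigma$, $\sigma-\tilde\sigma$, their ratio, $y_d$, and $y_d-\tilde y_d$, with a further estimate when $\mathcal A$ is empty. All of these steps are replaced by the comparison of the two minima in (7). Neither $f$ nor $g$ contains a denominator, so no lower bound on the retained weights is needed. Positive definiteness, which [4] obtains separately from the Cauchy–Schwarz inequality, comes from the same formula.

The constant also has a milder dependence on the data. Combining the inequalities of [4] as written produces a term $(n-1)^2\hat\gamma(c_1/c_2)^4$, whereas Proposition 2 gives $4n\hat\gamma(c_1/c_2)^2$ in total. Finally, Proposition 1 does not depend on rule (4). For fixed data, any selection rule whose total omitted weight tends to zero makes $\kappa_2(P_{\mathcal A}^{-1}M)$ tend to one.
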